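# TIGHT GUARANTEES FOR TRUTHFUL BUDGETED PROCUREMENT FROM MULTI-TIER LLM PROVIDERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform with a hard budget buys at most one service tier from each of several providers, and each provider has a private cost for every tier. Let $\alpha$ be the ratio of the smallest tier quality to the largest. Earlier work shows that no deterministic truthful mechanism can guarantee more than an $\alpha$ fraction of the optimal value. It certifies less than half of this, and only under conditions on the realized payments. We give a deterministic, polynomial-time, truthful, budget-feasible mechanism that always obtains a $\min\{\alpha,1/16\}$ fraction. The optimal deterministic approximation ratio is therefore exactly $1/\alpha$ for every $\alpha\le1/16$. A second deterministic mechanism has ratio $1/\alpha+2$ for every $\alpha$. For randomized mechanisms, we determine the optimal ratio of every quality profile up to an additive $6$. When qualities are learned from contextual semi-bandit feedback, these mechanisms yield $\widetilde O(\sqrt T)$ approximate regret with no oracle assumption.

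## 1 INTRODUCTION

Platforms built on external large language models (LLMs) decide, for each request, which providers to call and at which service tier. Stronger tiers give better answers and usually cost more. With a spending limit on each request, this decision is a budgeted procurement auction.

The auction is hard to design because a provider's type is a vector of costs. If a weak tier is all that the budget can cover, the platform may have to offer the entire budget for it. A provider whose weak tier is free will then take that offer and withhold its strong tier. Offers meant to attract strong tiers also use up money that could go to competitors.

Anonymous (2027) introduced this model and the mechanism TRIP. Their Theorem 2 gives the approximation ratio $(1+2/\alpha)/(1-\eta)$, provided that a $1-\eta$ fraction of the budget is spent and every winner's payment rate is small enough. Their Theorem 3 gives the deterministic lower bound $1/\alpha$, and their regret bound assumes an approximate oracle. TRIP has no unconditional guarantee: it offers a lone provider at most half the budget, so it may buy nothing when a purchase is feasible.

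We remove the conditions and match the lower bound. Our contributions are the following.

(1) We design HARP, a deterministic mechanism with ratio $\max\{1/\alpha,16\}$. For $\alpha\le1/16$ this is exactly optimal, with no lower-order term. This is our main result.

(2) We design LIFT, a deterministic mechanism with ratio $1/\alpha+2$. This is below the conditional ratio of TRIP for every $\alpha$, and within an additive $2$ of optimal.

(3) We identify a parameter $\Lambda$ of the quality profile such that the optimal randomized ratio lies in $[\Lambda,\Lambda+6]$. With at most $L$ tiers per provider, $\Lambda\le\min\{L,1+\ln(1/\alpha)\}$.

(4) We prove sublinear approximate regret without an oracle assumption. The deterministic policy adapts to the unknown value of $\alpha$ in each round.

**Related Work** *Budget feasibility.* Singer (2010) introduced budget-feasible mechanisms. For additive values and one item per seller, Gravin et al. (2020) obtain ratio $3$ deterministically and $2$ with randomization. Anari et al. (2014) obtain $e/(e-1)$ in large markets. Chan & Chen (2014) and Amanatidis et al. (2023) allow several units or service levels, but only one private number per seller. The closest work on vector costs is Neogi et al. (2025). They rule out a bounded deterministic ratio in general. They also give randomized constant-factor approximations to a benchmark that omits one seller, and derive guarantees against the optimum that are tight up to constant factors. Our bounds are against the full optimum and are exact or tight up to additive constants.

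*Techniques we build on.* Running VCG on a potential of Hart & Mas-Colell (1989) to control total payments is due to Dobzinski & Ovadia (2017), in cost sharing. Anagnostides et al. (2026) study budget-feasible marginal-contribution payments. What is new in HARP is a tier-dependent potential combined with a fallback offer, which together attain the exact ratio. Our sub-mechanism RATE adapts Singer's proportional share rule and the seller-specific rates of Anari et al. Our single-winner lottery combines the 2ndOpt rule of Neogi et al. with an analogue of Chan and Chen's single-seller mechanism. The randomized lower bound adapts Chan and Chen's argument to arbitrary qualities.

*Online learning with strategic agents.* Chen et al. (2026) and Rontogiannis et al. (2026) also combine procurement auctions with bandit learning. Our learning layer is the standard optimistic one (Abbasi-Yadkori et al., 2011), analyzed for batched feedback as in Anonymous (2027).

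## 2 Problem Formulation

**Private costs and bids.** Provider $i\in[n]$ has a set $G_i$ of at most $L$ tiers. An *arm* is a pair $a=(i,\theta)$ with $\theta\in G_i$. It has a private cost $c_a$ and a bid $b_a$, both in $[0,\hat c]$. No relation among the costs of different tiers is assumed. Costs may change between rounds.

**Contextual and unknown quality.** In round $t$, arm $a$ has mean quality $\mu_{t,a}\in(0,1]$, which depends on the request. We drop $t$ when discussing one round. Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme qualities and put $\alpha=\mu_{\min}/\mu_{\max}$. If $\nu_{i,1}<\dots<\nu_{i,k_i}$ are the distinct qualities of provider $i$ and $\nu_{i,0}=0$, define

$$
w_{i,j}=1-\frac{\nu_{i,j-1}}{\nu_{i,j}},\qquad \Lambda=\max_i\sum_{j=1}^{k_i}w_{i,j}.
$$

Since $w_{i,j}\le1$ and $1-y\le\ln(1/y)$, we have $\Lambda\le\min\{L,1+\ln(1/\alpha)\}$.

**Allocation, payments, and budget.** An *allocation* is a set $S$ of arms with at most one arm per provider. We write $\mu(S)$, $b(S)$ and $c(S)$ for sums over $S$. Payments are nonnegative, and unselected providers receive zero. We scale money so that each round's budget is $1$. An arm is *affordable* if $b_a\le1$.

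**Objective.** Let $\mathrm{OPT}=\max\{\mu(S):c(S)\le1\}$, and let $\mathrm{ALG}$ be the quality bought under truthful bids. A mechanism has *ratio* $r$ if $\mathrm{OPT}\le r\,\mathbb E[\mathrm{ALG}]$ for all costs. For factors $\gamma_t\in(0,1]$, the approximate regret is

$$
R_\gamma(T)=\mathbb E\sum_{t=1}^T\big(\gamma_t\mathrm{OPT}_t-\mu_t(S_t)\big).
$$

**Design goal.** Utility is payment minus cost. A mechanism is *admissible* if truthful bidding maximizes expected utility whatever the others bid, truthful providers never have negative utility, and total payments never exceed $1$. As in Anonymous (2027), an online policy is admissible if these properties hold within each round, given the history and the request.

## 3 Offline Mechanisms

Here qualities are known. Each mechanism gives each provider a *menu* of arm–price pairs, together with the option not to trade. The *surplus* of an option is its price minus its bid. A *best option* is one of maximum surplus. Unspecified ties are broken by a fixed order.

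**Sub-mechanism RATE.** For $\lambda>0$, let $u_j(\lambda)$ be the largest surplus of provider $j$ when each of its affordable arms is priced at $\lambda\mu_a$. Let $s_j^-(\lambda)$ and $s_j^+(\lambda)$ be the smallest and largest quality of a best option, where no trade has quality zero. These are the left and right derivatives of the convex, piecewise linear function $u_j$. Thus $s_j^-$ is left-continuous, its right limit is $s_j^+$, and

$$
s_j^+(\lambda)\le s_j^-(\lambda')\quad\text{whenever }\lambda<\lambda'. \tag{1}
$$

**Algorithm 1** RATE$(N,M,A)$

*Require:* providers $N$ whose affordable arms have quality at most $M$, and $A\ge M>0$.

1. For $i\in N$, set $\lambda_i=\max\{\lambda:\lambda(A+\sum_{j\in N\setminus\{i\}}s_j^-(\lambda))\le1\}$. Let $\bar\lambda=\max_i\lambda_i$.
2. Give $i$ a best option at rate $\lambda_i$, of quality $s_i^+(\lambda_i)$ if $\lambda_i<\bar\lambda$ and $s_i^-(\lambda_i)$ otherwise. Let $V$ denote the current total quality.
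3. Switch the providers with $\lambda_i=\bar\lambda$ to quality $s_i^+(\bar\lambda)$, one at a time. Stop before the first switch that would violate $\bar\lambda(A-M+V)\le1$.
4. Pay provider $i$ its assigned quality times $\lambda_i$.

**The Main Mechanism (HARP).** Call an arm *premium* if $\mu_a\ge4\mu_{\min}$, and *basic* otherwise. Let $\ell(S)$ count the basic arms in $S$, and let $H_m=\sum_{k=1}^m1/k$. Define the harmonic potential

$$
\Phi(\varnothing)=0,\qquad \Phi(S)=H_{|S|}-\frac{13}{12}\cdot\frac{\ell(S)}{|S|}\quad(S\ne\varnothing).
$$

One premium arm has potential $1$, and so do four basic arms. One basic arm has negative potential.

The *score* of $S$ is $\Phi(S)-b(S)$. Let $W$ be the largest score, and $W_{-i}$ the largest score of an allocation that does not use provider $i$. Call $i$ *pivotal* if every nonempty allocation that does not use $i$ has negative score. Its *fallback price* $f_i$ is the minimum of $1$ and all bids of the other providers.

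**Algorithm 2** HARP

1. Find an allocation $S^*$ of score $W$, nonempty if possible. Tentatively buy $S^*$, paying the owner $i$ of each $a\in S^*$ the amount $p_i=b_a+W-W_{-i}$.
2. Let $a_0$ be a basic arm of smallest bid, and let $i_0$ be its owner.
3. If $S^*=\varnothing$ and $b_{a_0}\le1$, buy $a_0$ at price $f_{i_0}$.
4. If $S^*\ne\varnothing$, $i_0$ is pivotal, and $f_{i_0}-b_{a_0}>W$, replace the contract of $i_0$ by $a_0$ at price $f_{i_0}$. All other contracts stand.

The fallback price is what makes the ratio exact. A provider gives up a premium arm for the fallback only if that arm is too expensive to share the budget with any competitor. The optimum can then use that arm only by itself.

**A mechanism for every $\alpha$ (LIFT).** Put $M=\mu_{\max}$. The *deficit* of an affordable arm is $b_a-\mu_a/M$. Let $\Delta_i$ be the smallest deficit among the affordable arms of the other providers, or $+\infty$ if they have none.

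- If no arm is affordable, buy nothing.
- If $\Delta_i\le0$ for all $i$, run RATE$([n],M,M)$.
- Otherwise, trade only with the owner $i_0$ of an affordable arm of smallest deficit. Price its arms at $\min\{1,\mu_a/M+\Delta_{i_0}\}$ and buy one of largest surplus.

**A randomized mechanism (MIX).** Let $v_i$ be the largest quality of an affordable arm of $i$, or zero if there is none. Rank providers by decreasing $v_i$, breaking ties by index. Add providers with no arms so that $n\ge3$.

*Lottery branch, with probability $(\Lambda+4)/(\Lambda+6)$.* For each $i$, draw a reserve $\tau_i$ independently of the bids. It equals $\nu_{i,j}$ with probability $w_{i,j}/(\Lambda+4)$, and zero with the remaining probability. Offer $i$ the price $1$ for every arm $a$ such that $\mu_a\ge\tau_i$ and $i$ would rank first if $v_i$ were $\mu_a$. Buy its cheapest such arm if that arm is affordable.

*Rate branch, with probability $2/(\Lambda+6)$.* Let $m_i$ be the value $v_j$ of the second-ranked competitor of $i$. Let $D_i$ consist of all competitors of $i$ except the top two. If $m_i=0$, offer $i$ nothing. Otherwise offer the prices $\lambda_i\min\{\mu_a,m_i\}$, where

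$$
\lambda_i=\max\Big\{\lambda:\lambda\Big(3m_i+\sum_{j\in D_i}s_j^-(\lambda)\Big)\le1\Big\}. \tag{2}
$$

Relabel providers by rank. If $v_2=0$, nothing is offered. Otherwise the rates of providers $3,\dots,n$ are those of RATE$(\{3,\dots,n\},v_2,3v_2)$, and we use its outcome for them. Providers $1$ and $2$ receive any best option.

### 3.1 Theoretical Analysis

All proofs are in Appendix A.

**Theorem 1.** *HARP and LIFT are deterministic and admissible. MIX is admissible for every outcome of its coins. All three run in polynomial time.*

The next theorem is our main result. It holds for all costs and all qualities.

**Theorem 2.**

*(a) HARP satisfies $\mathrm{ALG}\ge\min\{\alpha,1/16\}\,\mathrm{OPT}$.*

*(b) LIFT satisfies $\mathrm{ALG}\ge\mathrm{OPT}/(1/\alpha+2)$.*

*(c) MIX satisfies $\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}/(\Lambda+6)$.*

The lower bounds let a tier cost more than the budget. Part (a) below is Theorem 3 of Anonymous (2027), restated for comparison.

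**Theorem 3.** *Let $\hat c>1$.*

*(a) With one provider and two tiers of qualities $\alpha<1$ and $1$, every deterministic admissible mechanism has ratio at least $1/\alpha$.*

*(b) For every quality profile, every randomized admissible mechanism has ratio at least $\Lambda$.*

Hence the best deterministic ratio over markets with parameter $\alpha$ **equals $1/\alpha$ for all $\alpha\le1/16$**, and lies in $[1/\alpha,1/\alpha+2]$ for all $\alpha$. The best randomized ratio lies in $[\Lambda,\Lambda+6]$ for each individual quality profile.

## 4 Online Learning Mechanism

### 4.1 Optimistic Mechanism

**Contextual linear model.** Before round $t$, the platform sees bid-independent features $z_{t,a}\in\mathbb R^d$ with $\|z_{t,a}\|_2\le Z$. Qualities satisfy $\mu_{t,a}=\langle\vartheta^\star,z_{t,a}\rangle$ for an unknown $\vartheta^\star$ with $\|\vartheta^\star\|_2\le D$. Each purchased arm reveals a reward $r_{t,a}$. Given everything up to the purchase, the errors $r_{t,a}-\mu_{t,a}$ are independent, centered and $\sigma$-sub-Gaussian.

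**Statistics and confidence bounds.** Fix $\xi>0$ and $\delta\in(0,1)$, and put

$$
\Gamma_t=\xi I+\sum_{s<t}\sum_{a\in S_s}z_{s,a}z_{s,a}^\top,\qquad
\widehat\vartheta_t=\Gamma_t^{-1}\sum_{s<t}\sum_{a\in S_s}r_{s,a}z_{s,a},
$$

$$
J=d\ln\Big(1+\frac{nTZ^2}{\xi d}\Big),\qquad \rho=\sigma\sqrt{J+2\ln(1/\delta)}+\sqrt\xi\,D.
$$

Let $q_{t,a}$ be the projection onto $[0,1]$ of $\langle\widehat\vartheta_t,z_{t,a}\rangle+\rho\|z_{t,a}\|_{\Gamma_t^{-1}}$.

**Mechanism call and update.** Discard arms with $q_{t,a}=0$ and run HARP or MIX with qualities $q_t$. Then observe the rewards and update the statistics. We call these policies HARP-UCB and MIX-UCB.

### 4.2 Theoretical Analysis

Let $\alpha_t=\min_a\mu_{t,a}/\max_a\mu_{t,a}$, which the platform does not know. Put $\kappa=(nZ^2/\xi)/\ln(1+nZ^2/\xi)$.

**Theorem 4.** *Both policies are admissible. Under truthful bids,*

$$
R_\gamma(T)\le2\rho\sqrt{\kappa nTJ}+nT\delta,
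$$

*with $\gamma_t=\min\{\alpha_t,1/16\}$ for HARP-UCB and $\gamma_t=1/(L+6)$ for MIX-UCB.*

*Conversely, let $\hat c>1$ and let $\gamma_t=\gamma$ be constant. If $\gamma>\alpha$, every deterministic admissible policy has linear regret on some instance with $\alpha_t=\alpha$ for all $t$. If $\gamma>1/L$, every randomized admissible policy has linear regret on some instance with $L$ tiers.*

With $\delta=1/T$, the upper bound is $\widetilde O(\sqrt T)$. It is the bound of Anonymous (2027, Theorem 4) for at most $n$ purchases per round, now without the oracle assumption or tier monotonicity. The converse uses costs that change between rounds.

## 5 Conclusion

For $\alpha\le1/16$, deterministic procurement from any number of multi-tier providers has the same optimal ratio as procurement from one provider with two tiers, namely $1/\alpha$. This factor survives when qualities must be learned. We have not determined the exact deterministic ratio for $\alpha>1/16$ or the exact randomized ratio. The remaining additive gaps are at most $2$ and $6$. Incentives across rounds also remain open.

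## A PROOFS

### A.1 Two Lemmas

**Lemma 1.** *Let $V$ be the final total quality of RATE$(N,M,A)$, and let $\underline\lambda=\min_i\lambda_i$. Then:*

*(i) $\bar\lambda(A-M+V)\le1$.*

*(ii) $1/\underline\lambda\le A+V$.*

*(iii) Every allocation $O$ from $N$ with $b(O)\le1$ satisfies $\mu(O)\le A+2V$.*

*Proof.* (i) Choose $k$ with $\lambda_k=\bar\lambda$. After step 2, each $j\ne k$ supplies at most $s_j^-(\bar\lambda)$ by (1), and $k$ supplies at most $M$. The definition of $\lambda_k$ gives the inequality, and step 3 preserves it.

(ii) Choose $k$ with $\lambda_k=\underline\lambda$. The inequality defining $\lambda_k$ fails for every larger $\lambda$. Taking right limits gives

$$
\underline\lambda\Big(A+\sum_{j\ne k}s_j^+(\underline\lambda)\Big)\ge1.
$$

This proves (ii) if every $j$ supplies at least $s_j^+(\underline\lambda)$. If some $j$ supplies less, then (1) and step 2 force $\lambda_j=\underline\lambda=\bar\lambda$, and step 3 must have refused a switch. That switch would have added at most $M$ to $V$. Hence $\underline\lambda(A+V)>1$.

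(iii) Each affordable arm $a$ of provider $j$ satisfies $\underline\lambda\mu_a\le b_a+u_j(\underline\lambda)$. Also $u_j(\underline\lambda)\le\underline\lambda s_j^-(\underline\lambda)$, and $j$ supplies at least $s_j^-(\underline\lambda)$. Summing over $O$ gives $\mu(O)\le1/\underline\lambda+V$. Now apply (ii). □

Give basic arms *weight* $g_a=1$ and premium arms weight $g_a=4$. Write $g(S)$ for the total weight of $S$.

**Lemma 2.** *Let $S$ be a nonempty allocation with $\Phi(S)\ge0$. Every allocation $O$ with $\Phi(O)\le\Phi(S)+1$ satisfies $g(O)\le4g(S)$.*

*Proof.* Let $C=0.57721\ldots$ be Euler's constant. DeTemple (1993) proves that, for all $m\ge1$,

$$
0<H_m-C-\ln(m+\tfrac12)<\frac1{24m^2}. \tag{3}
$$

For a nonempty allocation $X$ with $m$ arms, a fraction $x$ of them premium, we have $g(X)=m(1+3x)$. Define

$$
\Psi(X)=\exp\big(\Phi(X)+\tfrac{13}{12}-C\big)=e^{H_m-C}\,e^{13x/12}.
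$$

**Upper bound for $S$.** We claim that $\Psi(S)<g(S)+0.55$.

If $|S|=1$, its arm is premium because $\Phi(S)\ge0$. Then $\Psi(S)=e^{25/12-C}<4.51$.

Suppose $m=|S|\ge2$. From (3) and $e^y-1\le y/(1-y)$ for $0\le y<1$,

$$
e^{H_m-C}<m+\frac12+\frac{m+1/2}{23m^2}<m+0.53.
$$

Since $e^{13/12}<3$, convexity gives $e^{13x/12}\le1+2x$ on $[0,1]$. Therefore

$$
\Psi(S)<(m+0.53)(1+2x)\le m(1+3x)+0.53,
$$

where the last step uses $1.06\le m$. This proves the claim.

**Lower bound for $O$.** Suppose $g(O)>4g(S)$. Weights are integers and $g(S)\ge2$, so $g(O)\ge4g(S)+1\ge9$. Hence $O$ has $m\ge3$ arms. Let $x$ now be its premium fraction.

Apply $e^z\ge e^y(1+z-y)$ with $z=13x/12$, first at $y=23/36$ and then at $y=1/2$:

$$
e^{13x/12}\ge\tfrac{13}{36}e^{23/36}(1+3x)\ge0.68(1+3x),
\qquad
e^{13x/12}\ge0.82+1.78x.
$$

Use (3) and split $m+\frac12=(m-3)+3.5$ to obtain

$$
\begin{aligned}
\Psi(O)&>0.68(m-3)(1+3x)+3.5(0.82+1.78x)\\
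&=0.68\,g(O)+0.83+0.11x\\
&\ge2.72\,g(S)+1.51\\
&>e\,\big(g(S)+0.55\big)>e\,\Psi(S).
\end{aligned}
$$

Taking logarithms gives $\Phi(O)>\Phi(S)+1$, a contradiction. □

### A.2 Proof of Theorem 1

We use the taxation principle. Suppose each provider's menu depends only on the other bids, and the provider always receives a best option. Then a truthful bid attains the highest utility in that menu, which is nonnegative. This gives truthfulness and individual rationality, even if ties are broken using all bids.

**Incentives in HARP.** Offer provider $i$ each of its arms $a$ at the price

$$
\pi_i(a)=\max_{S\ni a}\big[\Phi(S)-b(S\setminus\{a\})\big]-W_{-i}.
$$

If $i$ is pivotal, also offer each of its basic arms at price $f_i$. This menu does not depend on the bids of $i$.

Among the prices $\pi_i$ and no trade, the largest surplus is $W-W_{-i}$. The tentative outcome attains it. It remains to compare with the fallback offers.

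If $i\ne i_0$, every basic arm $a$ of $i$ has $f_i\le b_{a_0}\le b_a$. So the fallback is no better for $i$.

For $i_0$, the best fallback arm is $a_0$. If $i_0$ is pivotal, then $W_{-i_0}=0$. So when $S^*\ne\varnothing$, step 4 selects the fallback exactly when it is available and strictly better.

When $S^*=\varnothing$, every nonempty allocation has negative score. Thus $i_0$ is pivotal and all premium bids exceed $1$. It follows that $f_{i_0}\ge b_{a_0}$ exactly when $b_{a_0}\le1$, so step 3 gives a best option.

**Budget feasibility of HARP.** Let $a\in S^*$ belong to $i$. Since $W_{-i}$ is at least the score of $S^*\setminus\{a\}$,

$$
0\le b_a\le p_i\le\Phi(S^*)-\Phi(S^*\setminus\{a\}). \tag{4}
$$

If $|S^*|=1$, the right side is at most $1$. If $m=|S^*|\ge2$, then $\sum_{a\in S^*}\ell(S^*\setminus\{a\})=(m-1)\ell(S^*)$. The terms involving $\ell$ therefore cancel when (4) is summed, leaving $m(H_m-H_{m-1})=1$. So the tentative payments are feasible. Step 3 pays at most $1$.

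Suppose step 4 applies. The allocation $S^*$ is nonempty and has nonnegative score, so it contains an arm $a$ of the pivotal provider $i_0$.

- If $a$ is premium, then $W\ge1-b_a$, so $p_{i_0}\ge1\ge f_{i_0}$. The replacement does not raise the total payment.
- If $a$ is basic, then $m\ge2$. The other arms of $S^*$ are affordable, since their bids are at most their payments. They are basic because $i_0$ is pivotal. By (4), each of their bids and payments is at most $1/m$. Hence $f_{i_0}\le1/m$, and the total is at most $1$.

**LIFT.** If $\Delta_i\le0$, the menu of $i$ has the prices $\lambda_i\mu_a$ from RATE$([n],M,M)$, which are at most $\mu_a/M$. If $\Delta_i>0$, it has the prices $\min\{1,\mu_a/M+\Delta_i\}$. These menus depend only on the other bids. No price exceeds $1$, so unaffordable arms are never best options.

If all $\Delta_i\le0$, RATE assigns best options. It pays at most $\bar\lambda V\le1$ by Lemma 1(i).

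In the single-winner case, $\Delta_{i_0}=\max_i\Delta_i>0$. The arm of smallest deficit gives $i_0$ nonnegative surplus, so $i_0$ receives a best option. Every affordable arm of a provider $i\ne i_0$ has deficit at least $\Delta_{i_0}\ge\max\{0,\Delta_i\}$. Its surplus is therefore nonpositive, and no trade is a best option for $i$. The single payment is at most $1$.

**MIX.** Fix the coins. In both branches, menus depend only on the other bids, prices are at most $1$, and every provider receives a best option.

In the lottery branch, only the first-ranked provider can have an affordable arm on its menu. So at most $1$ is paid.

In the rate branch, nobody trades if $v_3=0$. Otherwise providers $1$ and $2$ both have $m_i=v_3$ and $D_i=\{4,\dots,n\}$, so they share one rate $\lambda'$. Let $\bar\lambda$ and $V$ refer to the call to RATE.

- If $\lambda'\le\bar\lambda$, total payments are at most $\bar\lambda(2v_2+V)\le1$, by Lemma 1(i).
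- If $\lambda'>\bar\lambda$, providers $1,2,3$ each receive at most $\lambda'v_3$. By (1), each $j\ge4$ receives at most $\lambda's_j^-(\lambda')$. The total is at most $1$ by (2).

**Running time.** The potential $\Phi(S)$ depends only on $(|S|,\ell(S))$. Dynamic programming over providers finds the cheapest allocation for each of these $O(n^2)$ pairs. Running it once on all providers and once without each provider gives $S^*$, all $W_{-i}$, and the pivotal providers. Each $u_j$ has at most $L$ breakpoints, so each rate is found by scanning at most $nL$ breakpoints. The remaining steps are immediate. □

### A.3 Proof of Theorem 2

Bids are truthful throughout.

**(a)** Let $S$ be the final allocation of HARP. We prove that

$$
g(O)\le4g(S)\quad\text{for every allocation }O\text{ with }c(O)\le1. \tag{5}
$$

*Case 1: nothing is bought.* Since $S^*=\varnothing$, no premium arm is affordable. Since step 3 does not apply, no basic arm is affordable. So $O=\varnothing$.

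*Case 2: $S^*\ne\varnothing$ and step 4 does not apply.* Then $S=S^*$ and

$$
\Phi(S)\ge W\ge\max\{0,\Phi(O)-1\}.
$$

Lemma 2 gives (5).

*Case 3: step 3 or step 4 applies.* Here $g(S)\ge1$, so it suffices to show $g(O)\le4$. One premium arm, or four basic arms, of total cost at most $1$ would have nonnegative score. Since $i_0$ is pivotal, the other providers contribute no premium arm and at most three basic arms to $O$. If $O$ has no premium arm, then $g(O)\le4$.

Otherwise $O$ contains a premium arm $a$ of $i_0$. This arm is affordable, so $S^*\ne\varnothing$ and it was step 4 that applied. Hence

$$
f_{i_0}\ge f_{i_0}-c_{a_0}>W\ge1-c_a.
$$

Every arm of another provider costs at least $f_{i_0}$, so none fits in the budget with $a$. Thus $O=\{a\}$ and $g(O)=4$. This proves (5).

Put $K=\max\{1/\alpha,16\}$. Basic qualities lie in $[\mu_{\min},4\mu_{\min})$ and premium qualities lie in $[4\mu_{\min},K\mu_{\min}]$. So every arm satisfies

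$$
\mu_{\min}\,g_a\le\mu_a\le\tfrac K4\,\mu_{\min}\,g_a.
$$

For an optimal $O$, (5) gives

$$
\mathrm{OPT}\le\tfrac K4\mu_{\min}g(O)\le K\mu_{\min}g(S)\le K\cdot\mathrm{ALG}.
$$

**(b)** We may assume some arm is affordable. We show that $\mathrm{ALG}>0$ and $\mathrm{OPT}\le M+2\,\mathrm{ALG}$. This suffices, because $\mathrm{ALG}>0$ implies $M\le\mathrm{ALG}/\alpha$.

Suppose LIFT runs RATE. Lemma 1(iii) gives the bound on OPT. If $V=0$, Lemma 1(ii) and $\lambda_i\le1/M$ force every rate to equal $1/M$. Some arm has nonpositive deficit, so some provider has $s_j^+(1/M)>0$. Step 3 would switch the first such provider, since the resulting total quality is at most $M$. This contradicts $V=0$.

Now suppose LIFT buys a single arm of quality $v>0$ from $i_0$, and put $\Delta=\Delta_{i_0}>0$. Every affordable arm of another provider satisfies $\mu_a\le M(c_a-\Delta)$. If an optimal allocation uses only $i_0$, or does not use $i_0$, then $\mathrm{OPT}\le M$.

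Otherwise $\Delta$ is finite. Let $a$ be the arm of $i_0$ in the optimal allocation. Then

$$
\mathrm{OPT}\le\mu_a+M(1-c_a-\Delta).
$$

The purchased arm is a best option and has surplus at most $v/M+\Delta$. Therefore

$$
\min\{1,\mu_a/M+\Delta\}-c_a\le v/M+\Delta.
$$

If the minimum is $1$, this gives $M(1-c_a-\Delta)\le v$. Otherwise it gives $\mu_a-Mc_a\le v$. In both cases $\mathrm{OPT}\le M+v$.

**(c)** Label providers by rank and assume $v_1>0$. In the lottery branch, provider $1$ trades whenever $\tau_1\le v_1$, and then delivers quality at least $\max\{\tau_1,v_2\}$. The reserve is zero with probability at least $4/(\Lambda+4)$. So the expected quality in this branch is at least

$$
\frac{4v_2+\sum_{j:\,\nu_{1,j}\le v_1}w_{1,j}\,\nu_{1,j}}{\Lambda+4}=\frac{v_1+4v_2}{\Lambda+4}.
$$

Let $V$ be the quality bought from providers $3,\dots,n$ in the rate branch. By Lemma 1(iii),

$$
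\mathrm{OPT}\le v_1+v_2+(3v_2+2V).
$$

This also holds trivially if $v_2=0$. Averaging the branches gives

$$
\mathbb E[\mathrm{ALG}]\ge\frac{v_1+4v_2+2V}{\Lambda+6}\ge\frac{\mathrm{OPT}}{\Lambda+6}.\qquad\square
$$

### A.4 Proof of Theorem 3

**(a)** We recall the argument of Anonymous (2027). Write a type as (cost of the weak tier, cost of the strong tier). At type $(1,\hat c)$, the mechanism either buys nothing, giving an infinite ratio, or buys the weak tier at price $1$. In the latter case, type $(0,1)$ can earn utility $1$ by imitation. Selling the strong tier would give it utility at most zero. So at this type $\mathrm{ALG}\le\alpha$, while $\mathrm{OPT}=1$.

**(b)** Take a provider attaining $\Lambda$, with distinct qualities $\nu_1<\dots<\nu_k$. Give all arms of the other providers cost $\hat c$. Type $j$ of the chosen provider has costs $\min\{\hat c,\mu_a/\nu_j\}$, so its optimum is $\nu_j$. An admissible mechanism buys from type $j$ only arms of quality at most $\nu_j$, and buys nothing from the others.

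Let $x_j$ and $U_j$ be the expected quality and utility at type $j$. Put $y_j=1/\nu_j-1/\nu_{j+1}$ for $j<k$, and $y_k=1/\nu_k$. Type $j+1$ can imitate type $j$, so

$$
U_{j+1}\ge U_j+y_jx_j.
$$

Also $U_1\ge0$, and the expected payment to type $k$ is $U_k+y_kx_k\le1$. Hence

$$
\sum_jy_jx_j\le1,\qquad\text{whereas}\qquad\sum_jy_j\nu_j=\Lambda. \tag{6}
$$

So some type has $x_j\le\nu_j/\Lambda$. □

### A.5 Proof of Theorem 4

The vector $q_t$ does not depend on current bids, so Theorem 1 gives admissibility.

**Confidence.** The AM–GM inequality for eigenvalues gives $\ln(\det\Gamma_t/\xi^d)\le J$ for $t\le T+1$. List the observations one arm at a time. Theorem 2 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta$, for all $t$,

$$
\|\widehat\vartheta_t-\vartheta^\star\|_{\Gamma_t}\le\sigma\sqrt{\ln(\det\Gamma_t/\xi^d)+2\ln(1/\delta)}+\sqrt\xi\,D.
$$

Let $\mathcal E_t$ be the event that the left side is at most $\rho$. It is determined before round $t$ and fails with probability at most $\delta$. On $\mathcal E_t$, Cauchy–Schwarz gives

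$$
0\le q_{t,a}-\mu_{t,a}\le2\rho\|z_{t,a}\|_{\Gamma_t^{-1}}\quad\text{for all }a. \tag{7}
$$

In particular, no arm is discarded.

**Approximation in one round.** Let $\mathbb E_t$ average over the coins of round $t$. We claim that, on $\mathcal E_t$,

$$
\gamma_t\mathrm{OPT}_t\le\mathbb E_t[q_t(S_t)]. \tag{8}
$$

For MIX, this follows from Theorem 2(c), $\Lambda\le L$, and $q_t\ge\mu_t$.

For HARP, define the weights $g$ from $q_t$. Put $\underline q=\min_aq_{t,a}$ and $K=\max\{1/\alpha_t,16\}$. A basic arm has $\mu_{t,a}\le q_{t,a}<4\underline q$. Every arm has $\mu_{t,a}\le\underline q/\alpha_t$, because $\underline q\ge\min_a\mu_{t,a}$. So all arms satisfy

$$
\mu_{t,a}\le\tfrac K4\,\underline q\,g_a\qquad\text{and}\qquad\underline q\,g_a\le q_{t,a}.
$$

Applying (5) to an allocation that is optimal for $\mu_t$ proves (8).

**Summation.** The regret of one round is at most $n$. So (7) and (8) give

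$$
R_\gamma(T)\le2\rho\,\mathbb E\sum_t\sum_{a\in S_t}\|z_{t,a}\|_{\Gamma_t^{-1}}+nT\delta.
$$

The matrix $Q_t=\Gamma_t^{-1/2}(\Gamma_{t+1}-\Gamma_t)\Gamma_t^{-1/2}$ has eigenvalues in $[0,nZ^2/\xi]$. On this interval, concavity gives $y\le\kappa\ln(1+y)$. Hence

$$
\sum_t\sum_{a\in S_t}\|z_{t,a}\|^2_{\Gamma_t^{-1}}
=\sum_t\operatorname{tr}Q_t
\le\kappa\sum_t\ln\frac{\det\Gamma_{t+1}}{\det\Gamma_t}\le\kappa J.
$$

There are at most $nT$ terms, so Cauchy–Schwarz yields the stated bound.

**Converse.** Use one provider, fixed qualities, one-hot features and noiseless rewards.

For a deterministic policy, take the market of Theorem 3(a). After any history, the proof of that theorem gives a type with $\mathrm{ALG}\le\alpha\,\mathrm{OPT}$ and $\mathrm{OPT}\ge\alpha$. Choosing such a type in each round defines a fixed cost sequence with regret at least $(\gamma-\alpha)\alpha T$.

For a randomized policy and $\gamma>1/L$, take $\nu_j=\varepsilon^{L-j}$ for $j\in[L]$. Choose $\varepsilon>0$ small enough that $\Lambda=L-(L-1)\varepsilon>1/\gamma$. In each round, independently draw type $j$ from the proof of Theorem 3(b) with probability $\nu_1y_j$. These probabilities sum to $1$. By (6), after any history the expected optimum is $\nu_1\Lambda$ and the expected quality bought is at most $\nu_1$. The expected regret is therefore at least $(\gamma\Lambda-1)\nu_1T$, and some fixed cost sequence has at least this regret. □
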